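# What rank-based shrinkage identifies in heteroscedastic additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** Wilcoxon rank regression with a two-fold SCAD penalty separates the zero, linear and nonlinear components of an additive model when the errors are independent of the covariates. We ask what it identifies in a location–scale model whose error density is positive with finite Fisher information. Under standard design and tuning conditions, the fit converges to the additive minimizer of Gini's mean difference, which can be curved although all conditional quantiles are straight lines. For one uniform covariate, with linear location and nonconstant linear scale, every function in an explicit open dense subset of the Sobolev space $W^{2,1}$ is this minimizer for some smooth error density. No nonlinear convex or concave function is. The minimizer is linear for all such scales if and only if the two halves of the error law, split at the median, have Mellin transforms of equal modulus. Finally, under a weighted integrability condition, a linear scale with small slope $\theta$ creates curvature of order at most $\theta^3$. The penalized fit tolerates $\theta=o(\lambda^{1/3})$, where $\lambda$ is the penalty level, and this order cannot be improved in general.

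**Keywords** Additive model · Model identification · Rank regression · Heteroscedasticity · Gini's mean difference · Homometric distributions

## 1 Introduction

Let a response follow the additive location–scale model

$$Y=\mu(X)+\sigma(X)\varepsilon, \tag{1}$$

where $X=(X_1,\ldots,X_p)^T$ lies in $[0,1]^p$, the functions $\mu$ and $\sigma$ are bounded and additive, $\inf\sigma>0$, and $\varepsilon$ is independent of $X$. Every conditional quantile has the form $\mu+\nu\sigma$ for a constant $\nu$, and so does the conditional mean when it exists. A covariate that enters both $\mu$ and $\sigma$ linearly, or enters neither, does the same in all these regression functions.

Several penalized methods recover such structure from data. Zhang et al. (2011) and Lian (2012a) used least squares, and Lian (2012b) used quantile regression. Yang et al. (2019) combined splines and a two-fold SCAD penalty with the Wilcoxon dispersion of Jaeckel (1972). For constant $\sigma$, they obtained consistent identification and an efficiency of at least 0.864 relative to least squares. In that setting the three losses have the same target, yet on the Boston housing data they return three different structures (Yang et al. 2019, Table 6). It is therefore natural to ask which structure the rank procedure identifies when the spread varies. The answer is not evident, because the Wilcoxon loss compares residuals at different covariate values.

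Existing theory does not settle this question. Recent general results for rank regression assume errors independent of the covariates (Tu et al. 2026). Kuljus and Zwanzig (2013) allowed non-identically distributed errors in a linear model but required symmetry. Carroll and Welsh (1988) showed that asymmetry can make some robust slope estimates inconsistent. For finitely many groups, Brown and Hettmansperger (2002) and Brunner et al. (2018) studied paradoxes caused by the non-transitivity of Wilcoxon comparisons, which also underlies the effects found here. To our knowledge, the shapes that the rank target can take have not been described, nor have the error laws for which it has the correct structure.

We first show that the penalized fit tracks a population function $m^*$, which extends the identification theorem of Yang et al. (2019) to model (1). We then prove three results about $m^*$.

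- With one uniform covariate, linear $\mu$ and nonconstant linear $\sigma$, a suitable error density makes $m^*$ equal to any prescribed curve in an open dense set. No error density makes it convex or concave without making it linear.
- The error laws that always give the correct structure are characterized exactly. Symmetry is sufficient but not necessary. It becomes necessary for real-analytic densities with all moments finite.
- Under an integrability condition, weak heteroscedasticity bends $m^*$ only at third order. This gives a cube-root threshold for correct identification.

Section 2 defines the estimator and its target. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Rank-based shrinkage and its population target

Let $\mathcal A$ be the space of bounded additive functions on $[0,1]^p$. Rank regression does not see an intercept, so fitted functions that differ by a constant are identified. For an additive function $m$ with components normalized by $\int_0^1m_j=0$, write $|m|_1=\sum_j\int_0^1|m_j|$. A component is *zero* if it is constant, *linear* if it is affine and nonconstant, and *nonlinear* otherwise. The list of these $p$ labels is the *structure* of $m$.

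Let $S_n\subset\mathcal A$ consist of the additive splines of fixed order $q\ge3$ with $K$ equally spaced interior knots. Given $n$ independent observations from (1), let $e_i(m)$ be the $i$th residual from $m$, and put $L_n(m)=n^{-2}\sum_{i<k}|e_i(m)-e_k(m)|$. The estimator of Yang et al. (2019) is a global minimizer

$$\hat m\in\arg\min_{m\in S_n}\Big\{L_n(m)+\sum_{j=1}^p p_{\lambda_1}(\|m_j\|)+\sum_{j=1}^p p_{\lambda_2}(\|m_j''\|)\Big\}. \tag{2}$$

Here $\|\cdot\|$ is the $L^2[0,1]$ norm, and the components inside the penalty are centered at their sample means. The SCAD penalty $p_\lambda$ of Fan and Li (2001) is continuous and nondecreasing. It equals $\lambda t$ on $[0,\lambda]$ and is constant, of order $\lambda^2$, beyond a fixed multiple of $\lambda$.

With $(X',Y')$ an independent copy of $(X,Y)$, the population loss is

$$J(m)=\tfrac12E\big\{|Y-m(X)-Y'+m(X')|-|Y-Y'|\big\}, \tag{3}$$

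which is finite without moment assumptions on $Y$. Its derivative in a direction $u$ is $-E\{\Phi_m(X)u(X)\}$, where

$$\Phi_m(x)=E\big[\operatorname{sgn}\{Y-m(X)-Y'+m(X')\}\mid X=x\big]. \tag{4}$$

We call the minimizer $m^*$ of $J$ over $\mathcal A$ the *rank regression function*. Lemma 1 shows that it exists and is unique under (A1) and (A2) below.

## 3 Theoretical properties

### 3.1 The identified structure

We use the following assumptions.

(A1) The density of $X$ on $[0,1]^p$ lies between two positive constants.

(A2) The error has a positive, absolutely continuous density $h$ with $\int h'^2/h<\infty$.

(A3) $K\to\infty$, $K^2/n\to0$, $\lambda_1\asymp\lambda_2\asymp\lambda\to0$ and $\sqrt{K/n}=o(\lambda)$.

The first two are the design and error conditions of Yang et al. (2019). Their choices $K\asymp n^{1/(2r+1)}$, $r>1/2$, and $n^{r/(2r+1)}\lambda\to\infty$ satisfy (A3) when the two penalty levels have the same order.

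Call a function in $\mathcal A$ *resolved* if each of its nonlinear components is within $o(\lambda)$ of the spline space in $L^2$. Components of Hölder smoothness $r\le q$ have this property when $K^{-r}=o(\lambda)$ (de Boor 2001).

**Theorem 1** *In model* (1)*, assume* (A1)–(A3)*. Then $|\hat m-m^*|_1\to0$ in probability. In particular, every nonlinear component of $m^*$ is declared nonlinear with probability tending to one. If $m^*$ is resolved, then $\hat m$ has the same structure as $m^*$ with probability tending to one.*

### 3.2 Curves produced by a linear model

We now take the simplest heteroscedastic model,

$$Y=\beta_0+\beta_1X+(1+\theta X)\varepsilon,\qquad X\sim U[0,1],\quad\theta>0. \tag{5}$$

Its conditional quantiles are straight lines that meet above the point $x=-1/\theta$. Let $W^{2,1}$ be the Sobolev space of functions with an absolutely continuous first derivative, normed by $\int(|g|+|g'|+|g''|)$. It contains every function of finite curvature $\|g''\|$. For $g\in W^{2,1}$ define

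$$v_g(x)=(x+1/\theta)g'(x)-g(x). \tag{6}$$

Thus $-v_g(x)$ is the height, above $-1/\theta$, of the tangent to $g$ at $x$.

**Theorem 2** *Fix $\beta_0$, $\beta_1$ and $\theta$ in model* (5)*.*

(i) *For every density satisfying* (A2)*, $m^*\in W^{2,1}$. Unless $m^*$ is affine, $v_{m^*}$ takes a value outside the closed interval with endpoints $v_{m^*}(0)$ and $v_{m^*}(1)$. In particular, a nonlinear $m^*$ is neither convex nor concave.*

(ii) *If $g\in W^{2,1}$ and $\min v_g<v_g(0)<\max v_g$, then $m^*=g$ for some infinitely differentiable density satisfying* (A2)*. These functions $g$ form an open dense subset of $W^{2,1}$.*

(iii) *For every integrable $g$, the distance $|m^*-g|_1$ can be made arbitrarily small by a smooth density that satisfies* (A2) *and is proportional to a normal density outside a bounded interval.*

*Remark 1* The densities constructed in (ii) may have no moments. Part (iii) shows that the phenomenon persists with light tails, where the conditional mean is a straight line too.

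### 3.3 Error laws that preserve the structure

**Theorem 3** *Assume* (A2)*, let $\nu_*$ be the median of $\varepsilon$, and put $\xi=\varepsilon-\nu_*$. The following statements are equivalent.*

(a) *In model* (5)*, $m^*$ is affine for every $\theta>0$.*

(b) *In every model* (1) *with this error law and a design satisfying* (A1)*, $m^*$ is the conditional median $\mu+\nu_*\sigma$.*

(c) *For every real $t$,*

$$\big|E\{|\xi|^{it}I(\xi>0)\}\big|=\big|E\{|\xi|^{it}I(\xi<0)\}\big|. \tag{7}$$

*Suppose that these statements hold. If $E\varepsilon^2<\infty$ and $h$ is differentiable at $\nu_*$, then $E\varepsilon=\nu_*$ and $h'(\nu_*)=0$. If all moments are finite and $h$ is real-analytic, then $h$ is symmetric.*

*Remark 2* Condition (7) says that the two halves of the error law have the same autocorrelation on the logarithmic scale. Such pairs are called *homometric* in crystallography and phase retrieval (Patterson 1944; Rosenblatt 1984).

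### 3.4 Weak heteroscedasticity

Let $\sigma=1+\theta z$ with $\theta\downarrow0$, where $\mu,z\in\mathcal A$ are fixed and $Ez(X)=0$. Write $\Pi$ for the orthogonal projection onto the additive functions in $L^2$ of the design law. With $\tau=\int h^2$, define

$$\nu_0=\frac1\tau\int yh(y)^2dy,\qquad \kappa=-\frac1{6\tau}\int(y-\nu_0)^3h'(y)^2dy,\qquad G=\Pi\{z^3+3zEz(X)^2\}. \tag{8}$$

**Theorem 4** *Assume* (A1)*,* (A2) *and $\int\{|y|h(y)^2+|y|^3h'(y)^2\}dy<\infty$. Then*

$$|m^*-\mu-\nu_0\sigma-\kappa\theta^3G|_1=o(\theta^3). \tag{9}$$

*Assume also* (A3)*, that $\mu$ is resolved, and that $z$ is affine and involves only covariates on which $\mu$ depends. Let $\theta=\theta_n\to0$.*

(i) *If $\theta_n^3/\lambda\to0$, then $\hat m$ has the structure of $\mu$ with probability tending to one.*

(ii) *If $\theta_n^3/\lambda\to\infty$, then $|\theta_n^{-3}(\hat m-\mu-\nu_0\sigma)-\kappa G|_1\to0$ in probability. Hence, when $\kappa\ne0$, every covariate with a nonlinear component in $G$ is declared nonlinear with probability tending to one.*

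*Remark 3* For independent covariates and affine $z$, the component $G_j$ is $z_j^3$ plus an affine function, where $z_j$ is centered at its expectation. Every covariate that affects the scale is then declared nonlinear in case (ii), provided $\kappa\neq0$. With $K\asymp n^{1/5}$ and $\lambda=n^{-2/5}\log n$, the threshold for $\theta_n$ is $n^{-2/15}(\log n)^{1/3}$. The proof also shows that $\kappa\ne0$ makes $m^*$ nonlinear in model (5) for *every* $\theta>0$.

## 4 Examples

*Example 1* The nonlinear components simulated by Yang et al. (2019) are $\sin(2\pi x)$ and $6x(1-x)$. For the first, $v_g(1/2)<v_g(0)<v_g(1)$. By Theorems 1 and 2, there is an error density for which data from the straight-line model (5) make $\hat m$ converge to $\sin(2\pi x)$. The second is concave, so no density satisfying (A2) produces it.

*Example 2* For the Gumbel density $h(y)=\exp(-y-e^{-y})$, the substitution $u=e^{-y}$ gives

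$$\int e^{-ty}h^2dy=\frac{\Gamma(t+2)}{2^{t+2}},\qquad\int e^{-ty}h'^2dy=\frac{\Gamma(t+2)}{2^{t+2}}\cdot\frac{t^2+t+2}{4}.$$

Multiplying the second expression by $e^{t\nu_0}/\tau$ and taking the coefficient of $t^3$ yields

$$\kappa=\{\pi^2+2-8\zeta(3)\}/48\approx0.047.$$

For every $\theta>0$, model (5) with Gumbel errors is therefore declared nonlinear with probability tending to one.

*Example 3* The density

$$h(y)=\frac{1+\frac12\sin(4\arctan y)}{\pi(1+y^2)}$$

is real-analytic and satisfies (A2). It is invariant under $\varepsilon\mapsto-1/\varepsilon$, so its median is zero and the two expectations in (7) are complex conjugates. It is not symmetric. Hence the moment condition in the last assertion of Theorem 3 cannot be dropped.

*Example 4* Let $p=3$, put $u_j=2x_j-1$, and give $X$ the density $1+(u_1^2-\frac13)u_2\sin(2\pi x_3)$. The covariates are uniform and pairwise independent. Take $\mu=z=u_1+u_2$ and Gumbel errors, so that $Y$ is independent of $X_3$ given $(X_1,X_2)$. Direct integration gives $G_3(x_3)=\frac4{45}\sin(2\pi x_3)$. In case (ii) of Theorem 4, the irrelevant covariate $X_3$ is thus selected and declared nonlinear.

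## 5 Concluding remarks

Under heteroscedasticity, a nonlinear component found by rank-based shrinkage need not correspond to curvature in any conditional quantile or in the mean. Theorem 4 limits this effect when the heteroscedasticity is weak, because the antisymmetry of pairwise comparisons removes the quadratic term. Our sample results concern the global minimizer in (2). Theorem 2 is restricted to one uniform covariate. Within the closed nowhere dense set where $v_g(0)$ is an extreme value of $v_g$, it gives only a necessary condition for $g$ to occur.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Lemmas 1–3 they depend on $\mu$ and $\sigma$ only through upper bounds for $|\mu|$, $\sigma$ and $1/\sigma$, so these functions may vary with $n$. Assumption (A2) implies that $h$ is bounded and $h'\in L^1\cap L^2$.

Let $\omega(t)=t^2$ for $|t|\le1$ and $\omega(t)=2|t|-1$ otherwise, and put

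$$d(u)=\big[E\,\omega\{u(X)-u(X')\}\big]^{1/2}.$$

Since $\sqrt\omega$ is subadditive, $d$ satisfies the triangle inequality. For additive $u$ with $\int u_j=0$, assumption (A1) and Jensen's inequality give

$$d(u)^2\asymp\sum_j\int\omega(u_j),\qquad\omega(|u|_1)\le Cd(u)^2. \tag{10}$$

**Lemma 1** *Assume* (A1) *and* (A2)*.*

(i) *For $m\in\mathcal A$ and integrable additive $u$,*

$$c\,d(u)^2\le J(m+u)-J(m)+E\{\Phi_m(X)u(X)\}\le C\,d(u)^2,$$

*where $c$ also depends on a bound for $m$.*

(ii) *The minimizer $m^*$ exists, is unique, and has components bounded by $C$. It is characterized by $E\{\Phi_{m^*}(X)\mid X_j\}=0$ for all $j$.*

(iii) *If $m\in\mathcal A$ satisfies $|E\{\Phi_m(X)\mid X_j\}|\le\delta$ for all $j$, and $\delta$ is small enough, then $d(m-m^*)\le C\delta$. The constants depend on a bound for $m$, and on $h$ only through a positive lower bound on a compact interval.*

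*Proof* Given $(X,X')$, the difference $D$ of the two residuals has a density that is uniformly bounded above, and uniformly bounded below on $[-1,1]$. The function $t\mapsto E(|D-t|-|D|)$ is 1-Lipschitz, and its second derivative is twice that density. This proves (i).

For (ii), minimize $J$ over functions whose centered components have oscillation at most $M$. A minimizer $m$ exists by convexity and weak compactness in $L^2$. Choose $A$ with $P(|Y-Y'|>A\mid X,X')\le1/4$. The conditional mean of $|Y-Y'-t|-|Y-Y'|$ is then at least $|t|/2-2A$. Since $J(m)\le J(0)=0$, we obtain $|m|_1\le C$ uniformly in $M$.

Consequently, the conditional laws of $Y-\sum_{k\ne j}m_k(X_k)-Y'+m(X')$ given $X_j$ are tight, uniformly in $X_j$ and $M$. So there is $B$, independent of $M$, such that $E\{\Phi_m(X)\mid X_j\}$ has the sign opposite to $m_j(X_j)$ wherever $|m_j(X_j)|>B$. Moving $m_j$ toward its truncation at $\pm B$ is feasible, and it decreases $J$ unless $|m_j|\le B$ almost everywhere. For $M>2B$ the constraint is therefore inactive, and the first-order conditions hold. Part (i) gives their sufficiency and uniqueness.

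For (iii), take $u=m^*-m$ in (i). This gives $\omega(|u|_1)\le Cd(u)^2\le C\delta|u|_1$. For small $\delta$ it follows that $|u|_1\le C\delta$, and then $d(u)\le C\delta$. □

In the next two lemmas, $m_n\in S_n$ is nonrandom and $\rho_n=\sqrt{K/n}+d(m_n-m^*)$.

**Lemma 2** *Assume* (A1)–(A3) *and let $t=t_n$ satisfy $t/\rho_n\to\infty$. With probability tending to one, for all $u\in S_n$,*

$$L_n(m_n+u)-L_n(m_n)\ge ct^2\ \text{ if }d(u)\ge t,\qquad|L_n(m_n+u)-L_n(m_n)|\le Ct^2\ \text{ if }d(u)\le t.$$

*Proof* The expected difference is $(1-1/n)\{J(m_n+u)-J(m_n)\}$. Lemma 1 gives $J(m)-J(m^*)\asymp d(m-m^*)^2$. Hence the expectation satisfies the first bound when $d(u)=t$ and the second when $d(u)\le t$.

If $d(u)\le t$, then (10) and the spline inequality $\|u_j\|_\infty\le C\sqrt K\|u_j\|$ give

$$\|u_j\|^2\le\max(1,\|u_j\|_\infty)\int\omega(u_j)\le C(1+\sqrt K\|u_j\|)t^2.$$

Thus $\|u_j\|\le C(t+\sqrt Kt^2)$. Write the U-statistic as an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding 1963). Each term is a 1-Lipschitz function, vanishing at zero, of $u(X)-u(X')$, which ranges over a space of dimension $O(K)$. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) bound the expected supremum of the centered process by

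$$C\sqrt{K/n}\,(t+\sqrt Kt^2)=o(t^2).$$

Convexity of $L_n$ extends the lower bound from $d(u)=t$ to $d(u)\ge t$. It also shows that $L_n$ is coercive on this event, so that $\hat m$ exists. □

**Lemma 3** *Under* (A1)–(A3)*, $d(\hat m-m_n)=O_p(\rho_n+\lambda)$. Suppose further that $\rho_n=o(\lambda)$ and $|m_n-m^\circ|_1\to0$, where $m^\circ\in\mathcal A$ is fixed and has the same structure as $m_n$ for large $n$. Then $\hat m$ has that structure with probability tending to one.*

*Proof* The total penalty lies in $[0,C\lambda^2]$, so Lemma 2 gives the rate. The remaining assertions hold with probability tending to one.

The norm $\|f\|$ bounds the $L^2$ distance of $f$ from the constants, and $\|f''\|$ bounds its distance from the affine functions. Since $|\hat m-m^\circ|_1\to0$, the first penalty on each nonzero component of $m^\circ$ and the second penalty on each nonlinear component take their maximal values at both $\hat m$ and $m_n$. All other penalties vanish at $m_n$. Hence $L_n(\hat m)\le L_n(m_n)$, and Lemma 2 gives $d(\hat m-m_n)\le t:=\sqrt{\rho_n\lambda}$.

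We now use the projection comparison of Yang et al. (2019). Form $\bar m$ by projecting $\hat m_j$ in $L^2[0,1]$ onto the constants when $m_j^\circ$ is zero, and onto the affine functions when $m_j^\circ$ is linear. These projections are bounded from $L^1$ to $L^\infty$, so (10) gives $d(\bar m-m_n)\le Ct$. Put $\Delta=\hat m-\bar m$ and $D=\sum_j\|\Delta_j\|$. Passing from $\hat m$ to $\bar m$ lowers the penalty by at least $c\lambda\min(D,\lambda)$.

Apply Lemma 2 at a fixed multiple of $t$. If $D\ge t$, the loss increases by at most $Ct^2$. If $0<D<t$, convexity gives

$$L_n(\bar m)-L_n(\hat m)\le\frac Dt\Big\{L_n\Big(\bar m-\frac tD\Delta\Big)-L_n(\bar m)\Big\}\le CtD.$$

Since $t=o(\lambda)$, any $D>0$ contradicts the minimality of $\hat m$. Thus $D=0$. Convergence to $m^\circ$ ensures that nonzero components stay nonzero and nonlinear ones stay nonlinear. □

*Proof of Theorem 1* Let the components of $m_n$ be the $L^2$ spline projections of those of $m^*$. Then $\rho_n\to0$, and $\rho_n=o(\lambda)$ if $m^*$ is resolved. Apply Lemma 3 with $m^\circ=m^*$, together with (10). □

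The remaining proofs use the following notation. For an integrable $b\ge0$ on $\mathbb R$, put

$$b_\pm(u)=e^ub(\pm e^u),\qquad k_b(t)=\iint\operatorname{sgn}(e^ty-y')\,b(y)b(y')\,dy\,dy',$$

and write $f^\star(t)=\int f(u)f(u+t)du$ for autocorrelation. The function $k_b$ is odd. Pairs $(y,y')$ of opposite signs cancel. Pairs $(\pm e^u,\pm e^{u'})$ of the same sign contribute $\pm\operatorname{sgn}(t+u-u')$. Hence $k_b$ is absolutely continuous and

$$k_b'=2(b_+^\star-b_-^\star). \tag{11}$$

When $b=h(\nu+\cdot)$ we write $k^\nu$ for $k_b$. By (4),

$$\Phi_{\mu+\nu\sigma}(x)=E\,k^\nu\{\log\sigma(x)-\log\sigma(X')\}. \tag{12}$$

In model (5), subtract $\beta_0+\beta_1x$ and use the coordinate $s=1+\theta x\in I=[1,R]$, where $R=1+\theta$. The response at $s$ is then $s\varepsilon$. Put $\mathcal D\phi(s)=s\phi'(s)-\phi(s)$. The function (6) becomes $v=\mathcal Dg$, up to an additive constant. Define

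$$\ell(\phi)=\mathcal D\phi(1)-R\,\mathcal D\phi(R),\qquad\mathcal W=\Big\{\phi\in W^{2,1}(I):\int_I\phi=0\Big\},\qquad\mathcal W_0=\mathcal W\cap\ker\ell,$$

and denote the Sobolev norm by $\|\cdot\|_{2,1}$.

**Lemma 4** *The operator $Tk(s)=\int_Ik(\log s-\log s')ds'$ is injective on odd continuous functions on $[-\log R,\log R]$. It is an isomorphism from the odd absolutely continuous functions, normed by $\int|k'|$, onto $\mathcal W_0$.*

*Proof* We have $Tk(e^u)=e^u\int_{u-\log R}^uk(t)e^{-t}dt$. Thus $\phi=Tk$ satisfies $\mathcal D\phi(e^u)=k(u)+Rk(\log R-u)$ for $0\le u\le\log R$. Equivalently,

$$k(u)=\frac{R\,\mathcal D\phi(Re^{-u})-\mathcal D\phi(e^u)}{R^2-1}. \tag{13}$$

This proves injectivity. Oddness gives $\int_I\phi=0$, and $k(0)=0$ gives $\ell(\phi)=0$.

Conversely, for $\phi\in\mathcal W_0$, formula (13) defines an absolutely continuous $k$ with $k(0)=0$, which we extend oddly. Then $\mathcal D(Tk-\phi)=0$, so $Tk-\phi$ is a multiple of $s$. It has integral zero and therefore vanishes. The two formulas show that $T$ and its inverse are bounded. □

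For a bounded, continuous, integrable $h\ge0$, not necessarily of mass one, and a continuous $g$ on $I$, put

$$\gamma_h(t,r)=\iint\operatorname{sgn}(y-ty'-r)h(y)h(y')\,dy\,dy',\qquad\Gamma(s,s')=\gamma_h\Big(\frac{s'}s,\frac{g(s)-g(s')}s\Big),$$

$$\Psi[h,g](s)=\int_I\Gamma(s,s')ds',\qquad h_s(y)=\frac1sh\Big(\frac{y+g(s)}s\Big),\qquad\Omega(s,s')=\int h_sh_{s'}.$$

The kernel $\Gamma$ is antisymmetric, so $\int_I\Psi[h,g]=0$. Also $\Psi[h,0]=Tk_h$. If $h$ is proportional to the error density, then $\Psi[h,g]$ is proportional to $\Phi_g$, and $g=m^*$ exactly when $\Psi[h,g]=0$.

**Lemma 5** *If $g$ is Lipschitz and $v=\mathcal Dg$, then for almost every $s$,*

$$\mathcal D\Psi[h,g](s)=\Gamma(s,1)-R\,\Gamma(s,R)-2\int_I\Omega(s,s')\{v(s)-v(s')\}ds'. \tag{14}$$

*If $g\in C^1$, this holds for every $s$, and $\ell(\Psi[h,g])=2\Lambda(h)$, where*

$$\Lambda(h)=\int_I\{w_1(s)\Omega(1,s)+w_R(s)\Omega(R,s)\}ds,\quad w_1=v-v(1),\quad w_R=R\{v(R)-v\}. \tag{15}$$

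*Proof* Differentiate

$$\frac{\Psi[h,g](s)}s=\int_{1/s}^{R/s}\gamma_h\Big(t,\frac{g(s)-g(st)}s\Big)dt.$$

The second argument has $s$-derivative $\{v(s)-v(st)\}/s^2$. The derivative $\partial_r\gamma_h$ is bounded and continuous, and equals $-2s\,\Omega(s,st)$ at the point concerned. This gives (14). In $\ell(\Psi[h,g])$ the terms involving $\Gamma$ cancel by antisymmetry. □

**Lemma 6** *If $g\in C^1(I)$ and $\min v<v(1)$, then $\Lambda(h)<0$ for some nonnegative $h\in C_c^\infty(\mathbb R)$. If $\max v>v(1)$, then $\Lambda(h)>0$ for some such $h$.*

*Proof* The second claim follows from the first by negating $g$ and reflecting $h$. Subtracting an affine function from $g$ amounts to translating $h$, so assume $g(1)=g(R)=0$. Then

$$\int_I\frac{v(t)}{t^2}dt=0,\qquad g'(s)=\frac{v(s)}s+\int_1^s\frac{v(t)}{t^2}dt.$$

Let $y_0=\min v=v(s_0)$. The first identity gives $y_0<0$. The second expresses $g'(s)$ as an average of $v$ over $[1,s]$, so $\min g'>y_0$.

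Let $\eta_\epsilon$ be a smooth probability density supported within $\epsilon$ of $y_0$ and bounded by $C/\epsilon$. The map $s\mapsto sy_0-g(s)$ has derivative bounded away from zero. Hence, for $h=\eta_\epsilon$ and $a\in\{1,R\}$, the kernel $\Omega(a,s)$ is at most $C/\epsilon$ and vanishes unless $|s-a|\le C\epsilon$. Since $w_a(a)=0$, we get $\Lambda(\eta_\epsilon)\to0$ as $\epsilon\to0$. For $A>0$ and nonnegative $\psi\in C_c^\infty$, it follows that $\Lambda(A\eta_\epsilon+\psi)\to A\,B(\psi)+\Lambda(\psi)$, where

$$B(\psi)=\sum_{a\in\{1,R\}}\int_Iw_a(s)\Big\{\frac1s\psi\Big(\frac{ay_0+g(s)}s\Big)+\frac1a\psi\Big(\frac{sy_0-g(s)}a\Big)\Big\}ds.$$

Three of the four arguments of $\psi$ have derivatives bounded away from zero, because $g'>y_0$ and $v>Ry_0$. The fourth is $\chi(s)=\{y_0+g(s)\}/s$. It satisfies $\chi'=(v-y_0)/s^2\ge0$ and $\chi'(s_0)=0$.

Take $0\le\psi\le1$ equal to one within $\delta$ of $\chi(s_0)$ and to zero beyond distance $2\delta$. The first three terms are $O(\delta)$. So is the part of the fourth over $\{w_1>0\}$, since $\chi$ is monotone and $\chi'\ge c$ on that set. Near $s_0$, however, $w_1\le-c$, and $\psi\circ\chi=1$ on an interval whose length divided by $\delta$ tends to infinity. Thus $B(\psi)<0$ for small $\delta$. Now choose $A$ large, and then $\epsilon$ small. □

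**Lemma 7** *Let $g\in W^{2,1}(I)$. For $\alpha\in[0,1]$, let $h^\alpha\ge0$ be a continuous path in the Schwartz space, and let $\phi^\alpha$ be a continuous path in $\mathcal W_0$ with $\|\phi^\alpha\|_{2,1}\le\delta$. There is a continuous Schwartz path $b^\alpha\ge0$, supported in a fixed compact subset of $\mathbb R\setminus\{0\}$, such that*

$$\int b^\alpha\le C\sqrt\delta,\qquad\|\Psi[b^\alpha,0]-\phi^\alpha\|_{2,1}\le\delta/8, \tag{16}$$

*where $C$ depends only on $R$. With $b^{\alpha,M}(y)=M^{-1}b^\alpha(y/M)$, we have, uniformly in $\alpha$ as $M\to\infty$,*

$$\big\|\Psi[h^\alpha+b^{\alpha,M},g]-\Psi[h^\alpha,g]-\Psi[b^\alpha,0]\big\|_{2,1}\to0. \tag{17}$$

*Proof* We suppress $\alpha$. Let $f=(T^{-1}\phi)'/4$, extended by zero to $\mathbb R$. It is even and $\int|f|\le C\delta$. Let $f^+$ and $f^-$ be its positive and negative parts, let $\eta$ be a smooth compactly supported probability density, and put $\beta=A\sqrt\delta$. Define $b$ by

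$$b_\pm=\beta\eta+\beta^{-1}\eta*f^\pm.$$

By (11),

$$k_b'=\eta^\star*\big[4f+2\beta^{-2}\{(f^+)^\star-(f^-)^\star\}\big].$$

The second term in brackets has $L^1$ norm at most $C\delta/A^2$. As $\eta$ concentrates at zero, $\eta^\star*f\to f$ in $L^1$, uniformly over the compact family indexed by $\alpha$. Choose $A$ large, depending only on $R$, and then one sufficiently concentrated $\eta$. Lemma 4 gives (16). The support and continuity claims follow from the definition of $b$.

By the chain rule, $\Psi$ is a continuous function of $(\gamma_h,g)\in C^2_{\rm loc}\times W^{2,1}$ with values in $W^{2,1}$. Here we use that $W^{2,1}$ embeds in $C^1$ and that $g''$ enters linearly. Moreover, $\gamma_h\in C^2_{\rm loc}(\{t>0\})$ depends continuously on the Schwartz function $h$. Therefore $\Psi[b^M,g]=\Psi[b,g/M]\to\Psi[b,0]$.

For the cross terms, put $F(r)=\int\operatorname{sgn}(r-y)b(y)dy$, a smooth function with bounded derivatives. Then

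$$(\gamma_{h+b^M}-\gamma_h-\gamma_{b^M})(t,r)=\int h(y)\Big\{F\Big(\frac{y-r}{Mt}\Big)-F\Big(\frac{ty+r}M\Big)\Big\}dy,$$

which tends to zero in $C^2_{\rm loc}$. Both limits are uniform on compact families, which proves (17). □

*Proof of Theorem 2* (i) Let $g=m^*$. Choose the version for which $g(s)$ is the median of $s\varepsilon$ minus an independent residual. It is continuous, and $\Psi[h,g](s)=0$ for every $s$.

We first show that $g$ is Lipschitz. For $a>1$ close to one, put $D_a(s)=g(as)/a-g(s)$ on $[1,R/a]$. The equations at $s$ and at $as$ give

$$\int_1^{R/a}\{\Gamma(s,s')-\Gamma(as,as')\}ds'=O(a-1).$$

The two values of $\gamma_h$ in the integrand have the same first argument, and their second arguments differ by $\{D_a(s)-D_a(s')\}/s$. On compact sets, $\partial_r\gamma_h\le-c$. Taking $s$ at the maximum and at the minimum of $D_a$ shows that both extremes are within $O(a-1)$ of the average of $D_a$. That average is $O(a-1)$, since

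$$\int_1^{R/a}D_a=a^{-2}\int_a^Rg-\int_1^{R/a}g.$$

Thus $\sup|D_a|=O(a-1)$, and $g$ is Lipschitz, with constant $A$ say.

Now (14) gives, almost everywhere,

$$v(s)=\frac{\Gamma(s,1)-R\,\Gamma(s,R)+2\int_I\Omega(s,s')v(s')ds'}{2\int_I\Omega(s,s')ds'}, \tag{18}$$

where $v$ is bounded and the denominator is bounded below. We claim that, for absolutely continuous $F$ with $F'\in L^1$, the function $s\mapsto\int F\{sy-g(s)\}h(y)dy$ is absolutely continuous with variation at most $C\int|F'|$. By approximation it suffices to treat continuous, compactly supported $F'$, and to bound

$$\int_I\int|F'\{sy-g(s)\}|\,|y-g'(s)|\,h(y)\,dy\,ds.$$

For $|y|>A$, the map $s\mapsto sy-g(s)$ is monotone, so integrating first in $s$ gives at most $\int|F'|$. For $|y|\le A$, integrating first in $y$ gives at most $2A(R-1)\|h\|_\infty\int|F'|$. This proves the claim.

Apply it to $F=h_{s'}$ and to the distribution function of $h_{s'}$. Then $\Omega(\cdot,s')$ and $\Gamma(\cdot,s')$ are absolutely continuous, with variations bounded uniformly in $s'$. By (18), $v$ is absolutely continuous, so $g\in W^{2,1}$.

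Lemma 5 now gives $\Lambda(h)=0$. If $v$ stays between its end values, then $w_1$ and $w_R$ have a common sign. Since $\Omega>0$, equation (15) forces $v$ to be constant, so $g$ is affine. Finally $v'=sg''$, so $v$ is monotone whenever $g$ is convex or concave.

(ii) We remove the error in the quadratic equation $\Psi[h,g]=0$ by corrections on ever more distant scales, in the spirit of Nash (1954). The corrections control only the part in $\mathcal W_0$, so we carry a parameter to deal with $\ell$.

By Lemma 6, after adding small multiples of the standard normal density, there are positive Schwartz functions $h^0$ and $h^1$ of finite Fisher information with $\Lambda(h^0)<0<\Lambda(h^1)$. Put $h_0^\alpha=(1-\alpha)h^0+\alpha h^1$ and $\epsilon_0=\min\{|\Lambda(h^0)|,\Lambda(h^1)\}$. Fix $\phi_0\in\mathcal W$ with $\ell(\phi_0)=1$, and let $Q\phi=\phi-\ell(\phi)\phi_0$, which projects $\mathcal W$ onto $\mathcal W_0$.

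We construct continuous Schwartz paths $h_j^\alpha$ with

$$\sup_\alpha\|Q\Psi[h_j^\alpha,g]\|_{2,1}\le\delta_j:=4^{-j}\delta_0,$$

where $\delta_0>0$ is chosen so that this holds for $j=0$. Given $h_j^\alpha$, apply Lemma 7 with $\phi^\alpha=-Q\Psi[h_j^\alpha,g]$ and $\delta=\delta_j$, and set $h_{j+1}^\alpha=h_j^\alpha+b^{\alpha,M}$. Note that $\Psi[b^\alpha,0]\in\mathcal W_0$. For $M$ large enough, the following hold for all $\alpha$:

1. $\|Q\Psi[h_{j+1}^\alpha,g]\|_{2,1}\le\delta_j/4$;
2. $|\ell(\Psi[h_{j+1}^\alpha,g])-\ell(\Psi[h_j^\alpha,g])|\le2^{-j-1}\epsilon_0$;
3. $b^{\alpha,M}$ vanishes on $[-j,j]$ and has Fisher information at most $2^{-j}$.

The first two follow from (16) and (17). The third uses the inequality $b'^2\le2\|b''\|_\infty b$ for nonnegative $b$, and the fact that dilation multiplies Fisher information by $M^{-2}$.

The added masses are $O(2^{-j})$, their supports are locally finite, and Fisher information is subadditive. So the limit $h_\infty^\alpha$ is positive, smooth and integrable, with finite Fisher information. Convergence of $h$ in $L^1$ implies uniform convergence of $\Psi[h,g]$. Therefore

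$$\Psi[h_\infty^\alpha,g]=Z(\alpha)\phi_0,\qquad Z(\alpha)=\lim_j\ell(\Psi[h_j^\alpha,g]).$$

By property 2, $Z$ is continuous and $Z(0)<0<Z(1)$. At a zero of $Z$, normalizing $h_\infty^\alpha$ gives the required density.

The condition on $g$ is open because $W^{2,1}$ embeds in $C^1$. For density, replace $v'$ on a short interval starting at $s=1$ by a small function whose primitive takes both signs. Solving $\mathcal Dg=v$ with $g(1)$ unchanged then alters $g$ arbitrarily little in $W^{2,1}$.

(iii) It suffices to treat $g$ as in (ii), since these functions are dense in $L^1$. At the chosen $\alpha$, the normalized $h_j^\alpha$ have normal tails and dominate a fixed multiple of a normal density. Their scores $\Phi_g$ tend to zero uniformly. Lemma 1(iii) and (10) complete the proof. □

*Proof of Theorem 3* For $b=h(\nu_*+\cdot)$, the expectations in (7) are the Fourier transforms of $b_+$ and $b_-$. Their squared moduli are the Fourier transforms of $b_+^\star$ and $b_-^\star$. By (11), statement (c) is equivalent to $k^{\nu_*}\equiv0$. Then (12) and Lemma 1 give (b), and (b) implies (a).

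Assume (a). For each $\theta$ we can write $m^*=\mu+\nu_\theta\sigma$ up to a constant. By (12) and Lemma 4, $k^{\nu_\theta}=0$ on $[0,\log(1+\theta)]$. For $t>0$,

$$k^\nu(t)=E\operatorname{sgn}\{e^t\varepsilon-\varepsilon'-(e^t-1)\nu\}$$

is strictly decreasing in $\nu$. So $\nu_\theta$ is a constant $\nu$, and $k^\nu\equiv0$. Letting $t\to\infty$ gives $E\operatorname{sgn}(\varepsilon-\nu)=0$. Hence $\nu=\nu_*$, which proves (c).

Let $H$ be the distribution function of $\varepsilon$. The identity $k^{\nu_*}\equiv0$ says that $EH(\nu_*+t\xi)=1/2$ for all $t>0$. Suppose that $H$ is $j$ times differentiable at $\nu_*$ and $E|\xi|^j<\infty$. The Taylor remainder of order $j$ for $H(\nu_*+y)$ is $o(|y|^j)$ near zero, and is bounded by $C|y|^j$ everywhere. Dominated convergence as $t\downarrow0$ gives

$$h^{(i-1)}(\nu_*)\,E\xi^i=0,\qquad1\le i\le j.$$

The case $i=1$ gives $E\xi=0$, and even $i$ give $h^{(i-1)}(\nu_*)=0$. A real-analytic function whose odd derivatives all vanish at $\nu_*$ is symmetric about $\nu_*$. □

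*Proof of Theorem 4* Let $b=h(\nu+\cdot)$, and write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. The integrability condition puts $b_\pm$ and $b_\pm'$ in $L^2$, so $\int b_\pm b_\pm'=0$. Changing variables gives

$$\|b_+\|_2^2-\|b_-\|_2^2=\int(y-\nu)h^2dy,\qquad\|b_+'-b_+\|_2^2-\|b_-'-b_-\|_2^2=\int(y-\nu)^3h'^2dy.$$

At $\nu=\nu_0$ the first difference vanishes, so $\|b_+'\|_2^2-\|b_-'\|_2^2=-6\tau\kappa$. Also

$$2b_\pm^\star(t)=2\|b_\pm\|_2^2-\|b_\pm(\cdot+t)-b_\pm\|_2^2=2\|b_\pm\|_2^2-t^2\|b_\pm'\|_2^2+o(t^2).$$

By (11),

$$(k^\nu)'(0)=2\tau(\nu_0-\nu),\qquad k^{\nu_0}(t)=2\tau\kappa t^3+o(t^3). \tag{19}$$

If $\kappa\ne0$, no $k^\nu$ vanishes on a neighborhood of zero. With (12) and Lemma 4, this proves the last claim of Remark 3.

Put $F=z^3+3zEz(X)^2$, so that $G=\Pi F$. Up to a constant, $G_j=E\{F(X)-\sum_{k\ne j}G_k(X_k)\mid X_j\}$, which is bounded by (A1). Thus $G\in\mathcal A$. Let $m_\theta=\mu+\nu_0\sigma+\kappa\theta^3G$.

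The density of $\sigma(x)(\varepsilon-\nu_0)-\sigma(x')(\varepsilon'-\nu_0)$ at points of order $\theta^3$ tends to $\tau$, uniformly in $x$ and $x'$. Moreover, $\log\sigma(x)-\log\sigma(x')=\theta\{z(x)-z(x')\}+O(\theta^2)$. Hence (12) and (19) give, uniformly in $x$,

$$\begin{aligned}\Phi_{m_\theta}(x)&=2\tau\kappa\theta^3\big[E\{z(x)-z(X')\}^3-G(x)+EG(X)\big]+o(\theta^3)\\&=2\tau\kappa\theta^3\{F(x)-G(x)\}+o(\theta^3).\end{aligned}$$

The conditional expectation of $F-G$ given any $X_j$ is zero. Lemma 1(iii) gives $d(m_\theta-m^*)=o(\theta^3)$, and (9) follows from (10).

Let $\mu_n$ and $G_n$ be the componentwise spline projections of $\mu$ and $G$. For (i), take $m_n=\mu_n+\nu_0\sigma\in S_n$. It converges to $\mu$, has the structure of $\mu$ for large $n$, and satisfies $\rho_n=o(\lambda)+O(\theta_n^3)=o(\lambda)$. The second part of Lemma 3 applies.

For (ii), take $m_n=\mu_n+\nu_0\sigma+\kappa\theta_n^3G_n$. Then $\rho_n+\lambda=o(\theta_n^3)$, and the first part of Lemma 3 gives the stated limit. Let $\kappa G_j$ be nonlinear. If $\mu_j$ is affine, the limit forces $\hat m_j$ to be nonlinear, since the affine functions are closed in $L^1$. If $\mu_j$ is nonlinear, the same conclusion follows from $|\hat m-\mu|_1\to0$. □
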